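# Approximation of Analytic Functions by ReLU Neural Networks: The Optimal Gain per Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lai, Sun and Wang proved that ReLU networks of width $\mathcal O(N)$ and depth $\mathcal O(L\log^2L)$ approximate analytic functions of $d$ variables with error $N^{-CL}$ when $N\ge L^{d+\alpha}$. They also gave a lower bound $N^{-2L}$ by counting affine pieces. We show that for $d\le3$ the optimal uniform error at width $N$ and depth $L$ is
$$\Big(\frac{d+o(1)}{N}\Big)^{2L},\qquad L\to\infty,\quad L^{d+\alpha}\le N\le e^{L^\beta},\quad \beta<1/3 .$$
In higher dimensions we determine the numerator within a factor $e$. For polynomials with nondegenerate Hessian, the same bounds hold at large fixed width. For the product $x_1x_2$ on the unit disk, the optimal error at every fixed depth is asymptotic to $\frac12(2/N)^{2L}$. Counting pieces does not give these constants. Our lower bounds rest instead on a plank theorem for ellipsoids: in dimension $d\le3$, any $N$ hyperplanes leave uncut an ellipsoid that occupies a fraction $((d-o(1))/N)^d$ of the unit ball.

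## 1 Introduction

### 1.1 Background

Deep networks owe much of their approximation power to folding: one layer maps many regions onto the same set, and the next layer refines all of them at once. This paper asks how much accuracy one layer can buy. A ReLU feedforward network of depth $L$ is a function
$$\boldsymbol g_0=\boldsymbol x,\qquad \boldsymbol g_{\ell+1}=\sigma(\boldsymbol A_\ell\boldsymbol g_\ell+\boldsymbol b_\ell)\quad(0\le\ell<L),\qquad g=\boldsymbol A_L\boldsymbol g_L+b_L,$$
where $\sigma(t)=\max\{t,0\}$ acts on each entry. Its width is the largest dimension of $\boldsymbol g_1,\dots,\boldsymbol g_L$. We write $\mathcal F_{NN}(N,L)$ for the networks of width at most $N$ and depth at most $L$, with unrestricted weights.

Exponential convergence in the depth was established for polynomials by Yarotsky [19] and Liang and Srikant [9], and was extended in weaker form to analytic functions in [5, 13]. Shen, Yang and Zhang [18] began the study of rates in both $N$ and $L$. For Hölder classes, this line of work passes through [10] and has reached the rate $(N^2L^2\log N)^{-s/d}$ [12].

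The closest work to ours is that of Lai, Sun and Wang [8], who obtained $(N,L)$-bounds for analytic functions. Their best upper bound is $N^{-CL}$. It requires $N\ge L^{d+\alpha}$ and depth $\mathcal O(L\log^2L)$. Their lower bound limits the gain per layer to about $N^2$ in every dimension.

That lower bound, like those in [9, 14, 17, 19], counts affine pieces. A layer splits each piece into at most $\sum_{j\le d}\binom Nj\sim N^d/d!$ parts [16], and this sharper count limits the gain to about $N^2/(d!)^{2/d}$. In the other direction, folding each coordinate with $N/d$ neurons, as in [11], gains $(N/d)^2$ per layer on a sum of squares. Hyperplanes in general position create more cells than a grid does, so one might expect a better arrangement to beat coordinatewise folding. We prove that in dimensions two and three none does. We also show that the gain $(N/d)^2$ is available for every analytic function.

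**Table 1.** Asymptotic bounds on $N\cdot(\text{optimal error})^{1/(2L)}$.

| Bound | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d=5$ |
|---|---|---|---|---|---|
| Lower, [8] | 1 | 1 | 1 | 1 | 1 |
| Lower, from the count in [16] | 1 | 1.41 | 1.82 | 2.21 | 2.61 |
| **Lower, this paper** | **1** | **2** | **3** | $\pi$ | $10/3$ |
| **Upper, this paper** | **1** | **2** | **3** | 4 | 5 |

The upper bound of [8] gives no finite entry for this table.

### 1.2 Main Results

We use the function class of [8]. For $\rho>1$ let $\mathcal E_\rho=\{(z+z^{-1})/2:1\le|z|<\rho\}$. The class $\mathcal A(\boldsymbol\rho,M)$ consists of the real functions on $[-1,1]^d$ that extend holomorphically to $\prod_i\mathcal E_{\rho_i}$ with modulus at most $M$. Put
$$E_{N,L}(f)=\inf_{g\in\mathcal F_{NN}(N,L)}\|f-g\|_{L^\infty([-1,1]^d)}.$$
We call $f$ *nondegenerate* if $\det\nabla^2f$ is not identically zero. Define
$$c_1=c_2=\frac12,\qquad c_r=\frac{\Gamma(r/2)}{\sqrt\pi\,\Gamma((r-1)/2)}\quad(r\ge3),\qquad \gamma_r=\max\Big\{\frac r{2c_r},\,(r!)^{1/r}\Big\}.$$
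Since $c_3=1/2$, we have $\gamma_r=r$ for $r\le3$. For every $r$ we have $\gamma_r>r/e$.

**Theorem 1.** *Let $\alpha>0$ and $0<\beta<1/3$. As $L\to\infty$, uniformly for $L^{d+\alpha}\le N\le e^{L^\beta}$,*
$$\Big(\frac{\gamma_d-o(1)}N\Big)^{2L}\le\sup_{f\in\mathcal A(\boldsymbol\rho,M)}E_{N,L}(f)\le\Big(\frac{d+o(1)}N\Big)^{2L}.$$
*The lower bound also holds for each fixed nondegenerate $f\in\mathcal A(\boldsymbol\rho,M)$.*

No constants are hidden in the width or the depth. For $d\le3$ the two numerators agree and do not depend on $\boldsymbol\rho$ or $M$. For polynomials, the width need not grow with the depth.

**Theorem 2.** *Let $p$ be a nondegenerate polynomial in $d$ variables. As $N\to\infty$,*
$$\frac{\gamma_d-o(1)}N\le\liminf_{L\to\infty}E_{N,L}(p)^{1/(2L)}\le\limsup_{L\to\infty}E_{N,L}(p)^{1/(2L)}\le\frac{d+o(1)}N .$$

This covers the two building blocks of [8], namely $x^n$ for $n\ge2$ and $x_1\cdots x_d$ for $d\ge2$. The bounds in [8, Lemmas 6 and 7] gain at most $N^{1/\lceil\log_2n\rceil}$ and $N^{1/\lceil\log_2d\rceil}$ per layer. The optimal gains are $(1+o(1))N^2$ and $\Theta(N^2/d^2)$.

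For two factors we obtain the leading constant at every depth.

**Theorem 3.** *Let $\mathbb B$ be the unit disk. For every fixed $L\ge1$,*
$$\lim_{N\to\infty}N^{2L}\inf_{g\in\mathcal F_{NN}(N,L)}\|x_1x_2-g\|_{L^\infty(\mathbb B)}=2^{2L-1}.$$

The limit is attained by the sawtooth multiplier of [10, 19], implemented without redundant neurons. All three lower bounds use the following geometric result.

**Theorem 4.** *Let $r\ge1$ and $0<\gamma<r/(2c_r)$. There is $N_0(r,\gamma)$ with the following property. For any $N\ge N_0$ hyperplanes in $\mathbb R^r$, every ellipsoid $\Omega$ contains an ellipsoid $\Omega'$ whose interior meets none of the hyperplanes and which satisfies*
$$|\Omega'|\ge(\gamma/N)^r\,|\Omega| .$$

Bang's plank theorem [2] gives an uncut homothetic copy of $\Omega$ with ratio $1/(N+1)$, and Ball [1] extended this to all symmetric convex bodies. Parallel hyperplanes show that the ratio is optimal. For $r\le3$, Theorem 4 says that allowing the shape to change gains a factor $r$ in the geometric mean of the axes. A cubical grid shows that this factor is optimal too.

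Our contributions are as follows.

- We determine the optimal gain per layer for $d\le3$, and within an absolute constant factor for all $d$.
- We prove a lower bound that goes beyond counting affine pieces. It remains valid for networks with arbitrary skip connections.
- We give a construction in which almost all layers, and almost all of their neurons, only fold the input.

### 1.3 Notations

- $[n]=\{1,\dots,n\}$. Vectors and matrices are in boldface.
- $|\cdot|$ is the Euclidean norm of a vector or the Lebesgue measure of a set. $\mathcal H^k$ is the $k$-dimensional Hausdorff measure.
- $\mathbb B$ is the closed unit ball. An ellipsoid is a set $\boldsymbol x+\boldsymbol A\mathbb B$ with $\boldsymbol A$ invertible.
- Degree means total degree. For a polynomial $p$, $\|p\|$ is the maximum of $|p|$ on $[0,1]^d$.
- $C$ denotes a positive constant that is independent of $N$ and $L$ and may vary between occurrences.

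### 1.4 Organization of This Paper

Section 2 contains all the proofs. Section 3 lists the questions that remain open.

## 2 Proofs of Approximation Results

Subsection 2.1 reduces Theorems 1 and 2 to two propositions. Subsections 2.2–2.4 prove the upper bounds, working on $[0,1]^d$ after an affine change of variables. Subsections 2.5 and 2.6 prove the lower bounds and can be read independently of the construction. Subsection 2.7 proves Theorem 3.

### 2.1 Proofs of Theorems 1 and 2

**Proposition 1.** *(i) For every polynomial $p$ and all sufficiently large $N$,*
$$\limsup_{L\to\infty}E_{N,L}(p)^{1/(2L)}\le\frac dN\Big(1+\frac{C(d,\deg p)\log^2N}{\sqrt N}\Big).$$
*(ii) In the range of Theorem 1, $E_{N,L}(f)\le((d+o(1))/N)^{2L}$ uniformly over $f\in\mathcal A(\boldsymbol\rho,M)$.*

**Proposition 2.** *Let $f$ be analytic on $[-1,1]^d$, and suppose that $\nabla^2f$ has rank at least $r\ge1$ at some point. Let $0<\gamma<\gamma_r$. For all $N\ge N_0(r,\gamma)$ and all $L\ge1$,*
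$$E_{N,L}(f)\ge C(f,\gamma)\,(L\log N)^{-4}\,(\gamma/N)^{2L}.$$
*If $f$ is a polynomial, the factor $(L\log N)^{-4}$ can be omitted.*

*Proof of Theorems 1 and 2.* The upper bounds are Proposition 1. For the lower bounds, apply Proposition 2 with $r=d$ and let $\gamma\uparrow\gamma_d$. In the range of Theorem 1 we have $(L\log N)^4=e^{o(L)}$. The class $\mathcal A(\boldsymbol\rho,M)$ contains a nondegenerate function, namely a small multiple of $|\boldsymbol x|^2$. ∎

### 2.2 Polynomials

We need three classical facts. For the first, see [13, Theorem 3.5]. The other two follow from the inequalities of Markov and Bernstein [4, Chapter 4], applied to one variable at a time.

**Lemma 1.** *Let $K\ge1$.*

1. *Each $f\in\mathcal A(\boldsymbol\rho,M)$ is within $C(d,\boldsymbol\rho,M)e^{-C(d,\boldsymbol\rho)K}$ of a polynomial of degree at most $K$, uniformly on the cube.*
2. *A univariate polynomial $q$ of degree at most $K$ satisfies $\max_{[-1,1]}|q'|\le K^2\max_{[-1,1]}|q|$. Hence $\|\partial_ip\|\le2K^2\|p\|$ if $\deg p\le K$.*
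3. *If $\deg p\le K$ and $\boldsymbol z\in\mathbb C^d$ has $\max_i|z_i|\le2$, then $|p(\boldsymbol z)|\le C(d)^K\|p\|$.*

### 2.3 Two Basic Neural Networks

For $|z|\le\Lambda$ and bits $e,e'\in\{0,1\}$, we have
$$z=\sigma(z+\Lambda)-\Lambda,\qquad ez=\sigma(z+\Lambda(2e-1))-\Lambda\sigma(e),\qquad e\oplus e'=\sigma(e-e')+\sigma(e'-e).\tag{1}$$
Thus one neuron carries a bounded number through a layer, and two neurons multiply it by a bit exactly, as in [9]. Every quantity below is bounded, and we always take $\Lambda$ large enough.

For an integer $m\ge2$ and $s\in[0,1]$, the *fold*
$$Z_m(s)=\operatorname{dist}(ms,2\mathbb Z)=m\sigma(s)+2m\sum_{j=1}^{m-1}(-1)^j\sigma(s-j/m)\tag{2}$$
uses $m$ neurons in one layer. Its inverse branches are the affine maps
$$\psi_{m,j}(s)=\frac{j+(j\bmod2)+(-1)^js}{m},\qquad 0\le j<m,$$
which send $[0,1]$ onto $[j/m,(j+1)/m]$. Both $Z_m$ and $\psi_{m,\boldsymbol j}$ act on vectors coordinatewise.

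The first network is standard bit extraction [3].

**Lemma 2.** *Let $0<\delta<1$. There is a network of width and depth $C\log m$ that outputs the binary digits of $\lfloor z\rfloor$ for every $z\in[0,m)$ outside $\bigcup_{i\in\mathbb Z}(i-\delta,i)$.*

*Proof.* For $k=\lceil\log_2m\rceil-1,\dots,0$, compute
$$e_k=\delta^{-1}\big[\sigma(z-2^k+\delta)-\sigma(z-2^k)\big],$$
replace $z$ by $z-2^ke_k$, and carry $e_k$ forward. The fractional part of $z$ never changes, so $e_k$ is always the indicator of $z\ge2^k$. ∎

The second network substitutes $b$ inverse branches into a polynomial. Its depth grows only logarithmically with $b$.

**Lemma 3.** *Let $D,b\ge1$. There is a network of width $C(d)D^db\log m$ and depth $C(d)(D+\log b)$ with the following property. Its inputs are the coefficients of a polynomial $q$ of degree at most $D$, taken from a given bounded set, and the binary digits of $\boldsymbol j_1,\dots,\boldsymbol j_b\in\{0,\dots,m-1\}^d$. Its outputs are the coefficients of*
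$$q\circ\psi_{m,\boldsymbol j_1}\circ\cdots\circ\psi_{m,\boldsymbol j_b}.$$
*If $m=2$ and $b=1$, depth $d$ suffices.*

*Proof.* Let $e_{\ell,i}=(j_{1,i}+\dots+j_{\ell,i})\bmod2$, with $e_{0,i}=0$. In coordinate $i$, the composite of the branches is
$$s\mapsto a_i+(1-2e_{b,i})m^{-b}s,\qquad a_i=\sum_{\ell=1}^bm^{-\ell}(1-2e_{\ell-1,i})\big(j_{\ell,i}+(j_{\ell,i}\bmod2)\big).$$

All the parities $e_{\ell,i}$ are computed in $\lceil\log_2b\rceil$ layers. Start from the last bits of the $j_{\ell,i}$, and in round $k=0,1,\dots$ add entry $\ell-2^k$ to entry $\ell$ modulo 2, for every $\ell>2^k$. One more layer multiplies $e_{\ell-1,i}$ by each bit of $j_{\ell,i}$.

Now $a_i$ is a fixed linear combination of at most $Cb\log m$ available bits. By (1), one layer of $Cb\log m$ neurons multiplies any bounded number by $a_i$. Taylor's formula reads
$$q(\boldsymbol a+\cdot)=\sum_{k=0}^Dq_k,\qquad q_0=q,\quad q_k=\frac1k\sum_{i=1}^da_i\,\partial_iq_{k-1}.$$
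Each $q_k$ has at most $C(d)D^d$ coefficients, and differentiation is linear in them. So $D$ layers of the stated width compute $q(\boldsymbol a+\cdot)$, carrying the bits and the partial sum.

Scaling the variables by $m^{-b}$ is a fixed linear map. Finally, for $i=1,\dots,d$ in turn, one layer multiplies the coefficients with odd $i$-th exponent by $1-2e_{b,i}$.

If $m=2$ and $b=1$, substitution in coordinate $i$ applies one of two fixed linear maps $\boldsymbol S_0,\boldsymbol S_1$ to the coefficient vector $\boldsymbol q$. The result is $\boldsymbol S_0\boldsymbol q+j_{1,i}(\boldsymbol S_1-\boldsymbol S_0)\boldsymbol q$, which takes one layer. ∎

### 2.4 Proof of Proposition 1

The network locates a grid point near $\boldsymbol x$ by folding, and evaluates the tangent plane at that point. It folds for $b$ layers at a time and then pauses briefly to apply Lemmas 2 and 3. Bit extraction fails on thin sets, which we handle with the median device of [10], using $\mathcal O(d)$ copies as in [12]. To preserve the constant $d$, all the copies must share the same folds.

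**Lemma 4.** *Let $\deg p\le K$, and let $1\le D\le K$, $m\ge2$, $b\ge1$, $n_1\ge0$ and $n_2\ge1$ be integers. There is a network $g$ with*
$$\text{width}\le dm+C(d)\big(K^d+D^db\log m\big),$$
$$\text{depth}\le n_2+C(d)\big(n_1+\lceil n_2/b\rceil(D+\log(mb))\big),$$
*such that on $[0,1]^d$,*
$$|p-g|\le\big(C(d)K^4m^{-2n_2}+C(d)^K2^{-n_1D}\big)\|p\|.$$
*The second term is absent if $D=K$.*

*Proof.* **Step 1. The tangent polynomial.** Define
$$q_{\boldsymbol x}(\boldsymbol y)=p(\boldsymbol y)+\nabla p(\boldsymbol y)\cdot(\boldsymbol x-\boldsymbol y).$$
This polynomial in $\boldsymbol y$ has degree at most $K$. Its coefficients are affine in $\boldsymbol x$, so they are available at the input. By Lemma 1(2), for $\boldsymbol x,\boldsymbol y\in[0,1]^d$,
$$\|q_{\boldsymbol x}\|\le C(d)K^2\|p\|,\qquad|q_{\boldsymbol x}(\boldsymbol y)-p(\boldsymbol x)|\le C(d)K^4\|p\|\,|\boldsymbol x-\boldsymbol y|^2.\tag{3}$$

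**Step 2. The network.** Let $n=n_1+n_2$. Put $m_\ell=2$ for $\ell\le n_1$ and $m_\ell=m$ for $n_1<\ell\le n$. Set
$$\Pi_\ell=m_1\cdots m_\ell,\qquad h=\Pi_n^{-1},\qquad\delta=\frac h{8(2d+1)n},\qquad\delta_\ell=\Pi_\ell\,\delta.$$
The shared folds are $\boldsymbol s_0=\boldsymbol x$ and $\boldsymbol s_\ell=Z_{m_\ell}(\boldsymbol s_{\ell-1})$.

Each copy $k\in[2d+1]$ stores a polynomial, initially $q_{\boldsymbol x}$. At level $\ell$ it applies Lemma 2 with tolerance $\delta_\ell$ to obtain
$$j_{\ell,i}=\big\lfloor\sigma(m_\ell s_{\ell-1,i}-2k\delta_\ell)\big\rfloor,\qquad i\in[d],\tag{4}$$
and composes its polynomial with $\psi_{m_\ell,\boldsymbol j_\ell}$.

The first $n_1$ levels are processed one at a time, using the last case of Lemma 3. Each takes width $C(d)K^d$ and depth $C(d)$. After these levels, every copy discards its terms of degree greater than $D$.

The remaining levels are processed in blocks of at most $b$. Within a block we first perform all the folds, one per layer. These layers use $dm$ neurons for (2), and at most $db+C(d)D^d$ neurons to carry the polynomials and the vectors $\boldsymbol s_\ell$ of the block. We then extract all the digits of the block in parallel and apply Lemma 3 once in each copy, carrying the latest $\boldsymbol s_\ell$.

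Each copy finally outputs its constant coefficient. We let $g$ be the median of these outputs, which a sorting network of size $C(d)$ computes. This gives the stated width and depth.

**Step 3. At most $d$ copies fail.** By induction, $s_{\ell,i}\in\pm\Pi_\ell x_i+2\mathbb Z$. Therefore
$$\operatorname{dist}(m_\ell s_{\ell-1,i},\mathbb Z)=\operatorname{dist}(\Pi_\ell x_i,\mathbb Z).$$
Suppose that the argument in (4) lies in the exceptional set of Lemma 2. Then this distance lies in $((2k-1)\delta_\ell,2k\delta_\ell)$. Since $\Pi_\ell^{-1}\mathbb Z\subset h\mathbb Z$ and $2k\delta<h/2$, it follows that
$$\operatorname{dist}(x_i,h\mathbb Z)\in\big((2k-1)\delta,\,2k\delta\big).$$
This condition does not involve $\ell$, and for each $i$ it holds for at most one $k$. Thus at least $d+1$ copies compute all their digits according to (4). The median lies between two of their outputs, so it suffices to bound the error of such a copy.

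**Step 4. The error.** Fix a level and a coordinate, and write $s=s_{\ell-1,i}$ and $j=j_{\ell,i}$. By (4),
$$j\le m_\ell s<j+1+2k\delta_\ell.$$
If $m_\ell s\le j+1$, then $\psi_{m_\ell,j}(Z_{m_\ell}(s))=s$. Otherwise this point is the reflection of $s$ in $(j+1)/m_\ell$. In both cases it is within $4k\delta_\ell/m_\ell$ of $s$.

Let $\Psi_\ell=\psi_{m_1,\boldsymbol j_1}\circ\cdots\circ\psi_{m_\ell,\boldsymbol j_\ell}$. It maps $[0,1]^d$ into itself and divides distances by $\Pi_\ell$. Hence $\Psi_\ell(\boldsymbol s_\ell)$ and $\Psi_{\ell-1}(\boldsymbol s_{\ell-1})$ differ by at most $4k\delta$ in each coordinate. The point $\boldsymbol y=\Psi_n(\boldsymbol 0)$ therefore satisfies
$$\max_i|y_i-x_i|\le h+4kn\delta\le2m^{-n_2}.$$
If no terms were discarded, the output is $q_{\boldsymbol x}(\boldsymbol y)$, and (3) gives the first error term.

It remains to bound the discarded terms at an arbitrary $\boldsymbol s\in[0,1]^d$. By (3) and Lemma 1(3), the polynomial $\zeta\mapsto q_{\boldsymbol x}(\Psi_{n_1}(\zeta\boldsymbol s))$ is bounded by $C(d)^K\|p\|$ on the disk $|\zeta|\le2^{n_1}$. Its $t$-th coefficient is the degree-$t$ part of $q_{\boldsymbol x}\circ\Psi_{n_1}$ evaluated at $\boldsymbol s$. By Cauchy's estimate, this coefficient has modulus at most $C(d)^K2^{-n_1t}\|p\|$. Summing over $D<t\le K$ gives the second error term. ∎

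*Proof of Proposition 1.* **(i)** In Lemma 4 take $n_1=0$, $D=K=\max\{1,\deg p\}$ and $b=\lceil\sqrt N\rceil$. Width $N$ allows $m=N/d-\mathcal O(\sqrt N\log N)$. Depth $L$ allows
$$n_2\ge(1-CN^{-1/2}\log N)L-C\log N.$$
Hence the upper limit is at most $m^{-1+CN^{-1/2}\log N}$, which gives the claim.

**(ii)** Let $w=2L\log_2N$. By Lemma 1(1), there is a polynomial $p$ of degree at most $K=\lceil Cw\rceil$ with $|f-p|\le C2^{-w}$ and $\|p\|\le C$. Take
$$n_1=D=\lceil C_1\sqrt w\,\rceil,\qquad b=\lceil\sqrt w\log^2N\rceil,$$
with $C_1$ so large that $C(d)^K2^{-n_1D}\le2^{-w}$. Since $L^d\le N^{d/(d+\alpha)}$,
$$K^d+D^db\log N\le CL^d(\log N)^{d+3}=o(N).$$
So width $N$ allows $m=(1-o(1))N/d$.

For $n_2\le L$, the depth exceeds $n_2$ by at most
$$C(1+L/b)\sqrt w\le C\sqrt{L\log N}+\frac{CL}{\log^2N}=o\Big(\frac L{\log N}\Big),$$
where we used $\log^3N\le L^{3\beta}=o(L)$. So depth $L$ allows $n_2=L-o(L/\log N)$. The total error is at most
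$$CK^4m^{-2n_2}+CN^{-2L}\le m^{-2L}e^{o(L)}=\Big(\frac{d+o(1)}N\Big)^{2L}.\qquad∎$$

### 2.5 Proof of Theorem 4

The proof combines three classical ideas. Archimedes' projection of the sphere, which underlies the first solution of the plank problem for the disk (see [7]), finds a point where the hyperplanes are sparse. Petty's minimal surface area position [15] makes their directions isotropic there. A local version of Bang's sign-flipping argument [2] then produces an uncut ball. We pass to a limit in order to use the following theorem.

**Lemma 5** (Aleksandrov; see [6, Section 6.4]). *Let $F:\mathbb R^r\to\mathbb R$ be convex, and let $\boldsymbol H$ be the density of the absolutely continuous part of its distributional Hessian. For almost every $\boldsymbol x$,*
$$F(\boldsymbol x+\boldsymbol y)=F(\boldsymbol x)+\nabla F(\boldsymbol x)\cdot\boldsymbol y+\tfrac12\boldsymbol y^\top\boldsymbol H(\boldsymbol x)\boldsymbol y+o(|\boldsymbol y|^2)\qquad(\boldsymbol y\to\boldsymbol 0).$$

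*Proof of Theorem 4.* By affine invariance we may take $\Omega=\mathbb B$. Put $a=1/\gamma$, and choose $\epsilon>0$ with
$$2(c_r+2\epsilon)/r<a.\tag{5}$$
Suppose that there are counterexamples for infinitely many $N$. Write their hyperplanes as $\{\boldsymbol u_i\cdot\boldsymbol x=t_i\}$ with $|\boldsymbol u_i|=1$. We may assume $|t_i|\le1$, by replacing any hyperplane that misses $\mathbb B$ with a tangent one. Along a subsequence, the measures $N^{-1}\sum_i\delta_{(\boldsymbol u_i,t_i)}$ converge weakly to a probability measure $\nu$ on $S^{r-1}\times[-1,1]$.

Define a Radon measure $\mathfrak m$ on $\mathbb R^r\times S^{r-1}$ by
$$\int\varphi\,d\mathfrak m=\int\!\!\int_{\boldsymbol u\cdot\boldsymbol x=t}\varphi(\boldsymbol x,\boldsymbol u)\,d\mathcal H^{r-1}(\boldsymbol x)\,d\nu(\boldsymbol u,t).$$
Disintegrate it as $\bar{\mathfrak m}(d\boldsymbol x)\,\pi_{\boldsymbol x}(d\boldsymbol u)$, where the $\pi_{\boldsymbol x}$ are probability measures. Let $\lambda$ be the density of the absolutely continuous part of $\bar{\mathfrak m}$, and put $\mu_{\boldsymbol x}=\lambda(\boldsymbol x)\pi_{\boldsymbol x}$. The measure $\mu_{\boldsymbol x}$ records the density and the directions of the hyperplanes near $\boldsymbol x$.

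**Step 1. A point where the hyperplanes are sparse.** For $r\ge3$, let $\boldsymbol X$ be uniform on $S^{r-1}$. For every unit vector $\boldsymbol u$, the variable $\boldsymbol u\cdot\boldsymbol X$ has density $c_r(1-t^2)^{(r-3)/2}\le c_r$ on $[-1,1]$. For $r\le2$, let $\boldsymbol X$ consist of the first $r$ coordinates of a uniform point on $S^2$. Then $\boldsymbol u\cdot\boldsymbol X$ has density $1/2=c_r$.

Let $\boldsymbol U$ be independent of $\boldsymbol X$, with a continuous density supported in $\mathbb B$. For $0<\eta<1$, the vector $(1-\eta)\boldsymbol X+\eta\boldsymbol U$ has a continuous density $\phi$ supported in $\mathbb B$. The integral of $\phi$ over a hyperplane is a value of a continuous marginal density, so it is at most $c_r/(1-\eta)$. Therefore
$$\int\phi\lambda\,d\boldsymbol x\le\int\phi\,d\bar{\mathfrak m}\le\frac{c_r}{1-\eta}.$$
Taking $\eta$ small shows that $\lambda\le c_r+\epsilon$ on a subset of $\mathbb B$ of positive measure.

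For $\boldsymbol T\in SL_r(\mathbb R)$, consider the convex function
$$F_{\boldsymbol T}(\boldsymbol x)=\int\frac{|\boldsymbol u\cdot\boldsymbol x-t|}{|\boldsymbol T\boldsymbol u|}\,d\nu(\boldsymbol u,t).$$
The distributional Hessian of $|\boldsymbol u\cdot\boldsymbol x-t|$ is $2\boldsymbol u\boldsymbol u^\top$ times $\mathcal H^{r-1}$ restricted to the hyperplane. Hence the density in Lemma 5 for $F_{\boldsymbol T}$ is
$$\boldsymbol H_{\boldsymbol T}(\boldsymbol x)=2\int\frac{\boldsymbol u\boldsymbol u^\top}{|\boldsymbol T\boldsymbol u|}\,d\mu_{\boldsymbol x}(\boldsymbol u).\tag{6}$$
Fix a countable dense set $\mathcal T\subset SL_r(\mathbb R)$. We can choose an interior point $\boldsymbol x_0$ of $\mathbb B$ such that $\lambda(\boldsymbol x_0)\le c_r+\epsilon$ and the expansion in Lemma 5 holds at $\boldsymbol x_0$, with Hessian (6), for every $\boldsymbol T\in\mathcal T$.

**Step 2. Isotropic coordinates.** Let $\mu$ be $\mu_{\boldsymbol x_0}$ plus $\epsilon$ times the uniform probability measure on $S^{r-1}$. Define
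$$J(\boldsymbol T)=\int|\boldsymbol T\boldsymbol u|\,d\mu(\boldsymbol u).$$
The uniform part gives $J(\boldsymbol T)\ge C\epsilon\|\boldsymbol T\|$. So $J$ has a minimizer $\boldsymbol T_*$ on $SL_r(\mathbb R)$, and $J(\boldsymbol T_*)\le J(\boldsymbol I)\le c_r+2\epsilon$.

Differentiate $J(e^{s\boldsymbol S}\boldsymbol T_*)$ at $s=0$, for $\boldsymbol S$ symmetric and traceless. This shows that the symmetric matrix
$$\int\frac{(\boldsymbol T_*\boldsymbol u)(\boldsymbol T_*\boldsymbol u)^\top}{|\boldsymbol T_*\boldsymbol u|}\,d\mu(\boldsymbol u)$$
is orthogonal to every such $\boldsymbol S$. Its trace is $J(\boldsymbol T_*)$, so it equals $r^{-1}J(\boldsymbol T_*)\boldsymbol I$. Since $\mu_{\boldsymbol x_0}\le\mu$, it follows from (5) and (6) that
$$\boldsymbol T\boldsymbol H_{\boldsymbol T}(\boldsymbol x_0)\boldsymbol T^\top\prec a\boldsymbol I\tag{7}$$
for $\boldsymbol T=\boldsymbol T_*$. By continuity, (7) also holds for some $\boldsymbol T\in\mathcal T$, which we now fix.

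**Step 3. An interior maximum.** Substitute $\boldsymbol x=\boldsymbol x_0+\boldsymbol T^\top\boldsymbol y$. This change of variables preserves volume. The hyperplanes become the zero sets of
$$\ell_i(\boldsymbol y)=\frac{\boldsymbol u_i\cdot(\boldsymbol x_0+\boldsymbol T^\top\boldsymbol y)-t_i}{|\boldsymbol T\boldsymbol u_i|},\qquad|\nabla\ell_i|=1.$$
With $\boldsymbol v=\boldsymbol T\nabla F_{\boldsymbol T}(\boldsymbol x_0)$, put
$$G_N(\boldsymbol y)=\frac1N\sum_{i=1}^N|\ell_i(\boldsymbol y)|-\boldsymbol v\cdot\boldsymbol y-\frac a2|\boldsymbol y|^2,$$
$$G(\boldsymbol y)=F_{\boldsymbol T}(\boldsymbol x_0+\boldsymbol T^\top\boldsymbol y)-\boldsymbol v\cdot\boldsymbol y-\frac a2|\boldsymbol y|^2.$$
By (7) and Lemma 5, there is $R>0$ such that $G(\boldsymbol y)<G(\boldsymbol 0)$ for $0<|\boldsymbol y|\le R$. We take $R$ so small that also $\boldsymbol x_0+R\boldsymbol T^\top\mathbb B\subset\mathbb B$.

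On $R\mathbb B$, the functions $G_N$ are uniformly Lipschitz and converge pointwise to $G$. The convergence is therefore uniform. If $\boldsymbol y_N$ maximizes $G_N$ on $R\mathbb B$, then $\boldsymbol y_N\to\boldsymbol 0$. Put $\tau=2/(aN)$, and fix $N$ so large that $|\boldsymbol y_N|+\tau<R$.

**Step 4. Flipping one sign.** Choose signs $\varepsilon_i$ with $\varepsilon_i\ell_i(\boldsymbol y_N)=|\ell_i(\boldsymbol y_N)|$. Let $Q$ be the quadratic obtained from $G_N$ by replacing each $|\ell_i|$ with $\varepsilon_i\ell_i$. Then $Q\le G_N$, with equality at $\boldsymbol y_N$. So $\boldsymbol y_N$ is a local maximum of $Q$, and
$$Q(\boldsymbol y)=G_N(\boldsymbol y_N)-\frac a2|\boldsymbol y-\boldsymbol y_N|^2.$$
Reversing the $i$-th sign gives another minorant:
$$G_N\ge Q-\frac2N\varepsilon_i\ell_i.$$
Evaluate it at $\boldsymbol y=\boldsymbol y_N-\tau\varepsilon_i\nabla\ell_i$, which lies in $R\mathbb B$. By the maximality of $\boldsymbol y_N$,
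$$0\ge-\frac a2\tau^2-\frac2N\big(|\ell_i(\boldsymbol y_N)|-\tau\big).$$
Thus, for every $i$,
$$|\ell_i(\boldsymbol y_N)|\ge\tau-\frac{aN\tau^2}4=\frac\gamma N.$$
The ball of radius $\gamma/N$ about $\boldsymbol y_N$ lies in $R\mathbb B$, and its interior meets no hyperplane. In the original coordinates it is an uncut ellipsoid in $\mathbb B$ of volume $(\gamma/N)^r|\mathbb B|$. This contradicts the choice of the hyperplanes. ∎

**Remark 1.** For $r\ge4$, the constant $r/(2c_r)$ in Theorem 4 cannot be replaced by $r$. Place $N/r$ hyperplanes perpendicular to each axis, at the quantiles of the probability density $\varphi(t)\propto e^{-ct^2}$ on $[-1,1]$. The box containing $\boldsymbol x$ has volume $(1+o(1))(r/N)^r/\prod_i\varphi(x_i)$. On $\mathbb B$,
$$\prod_i\varphi(x_i)\ge2^{-r}\big(1+(r/3-1)c+\mathcal O(c^2)\big),$$
which exceeds $2^{-r}$ when $r\ge4$ and $c>0$ is small. An ellipsoid inside a box of volume $V$ has volume at most $2^{-r}V|\mathbb B|$.

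### 2.6 Proof of Proposition 2

**Lemma 6.** *Let $0<\gamma<\gamma_r$ and $N\ge N_0(r,\gamma)$. Let $g\in\mathcal F_{NN}(N,L)$ have $r$ inputs. Then every ellipsoid $\Omega_0$ contains an ellipsoid $\Omega$ on which $g$ is affine, with*
$$|\Omega|\ge r^{-r}(\gamma/N)^{rL}|\Omega_0|.$$
*If $\gamma<r/(2c_r)$, the factor $r^{-r}$ can be omitted.*

*Proof.* Suppose that all neurons of the first $\ell$ layers are affine on a convex body $\Omega_\ell$. Then the preactivations of layer $\ell+1$ are affine on $\Omega_\ell$, and the nonconstant ones vanish on at most $N$ hyperplanes. The first $\ell+1$ layers are affine on any convex body in $\Omega_\ell$ whose interior avoids these hyperplanes.

If $\gamma<r/(2c_r)$, choose $\Omega_{\ell+1}$ by Theorem 4 at every step, and take $\Omega=\Omega_L$.

Otherwise $\gamma<(r!)^{1/r}$. The hyperplanes form at most $\sum_{j\le r}\binom Nj$ cells, which is at most $(N/\gamma)^r$ for large $N$. Let $\Omega_{\ell+1}$ be the largest cell in $\Omega_\ell$. By John's theorem, $\Omega_L$ contains an ellipsoid of volume at least $r^{-r}|\Omega_L|$. ∎

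The same proof applies when each layer may read the input and all earlier layers.

*Proof of Proposition 2.* Choose an interior point of the cube at which $\nabla^2f$ has at least $r$ nonzero eigenvalues. Restrict $f$ and the network to the affine subspace through this point spanned by $r$ corresponding eigenvectors, and identify that subspace with $\mathbb R^r$.

Let $p_K$ be the Taylor polynomial of degree $K$ of the restriction at this point. On a small fixed ball $\Omega_0$, and for all $K\ge K_0(f)$, analyticity gives
$$|f-p_K|\le C2^{-K},\qquad|\det\nabla^2p_K|\ge C^{-1}.$$

Let $g\in\mathcal F_{NN}(N,L)$ have error $\epsilon$. Lemma 6 gives an ellipsoid $\boldsymbol x+\boldsymbol A\mathbb B\subset\Omega_0$ on which $g$ is affine, with $|\det\boldsymbol A|\ge C^{-1}(\gamma/N)^{rL}$. On $\mathbb B$, the function
$$q(\boldsymbol y)=(p_K-g)(\boldsymbol x+\boldsymbol A\boldsymbol y)$$
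is a polynomial of degree at most $K$, and it is bounded by $\epsilon+C2^{-K}$.

Apply Lemma 1(2) twice on each diameter of $\mathbb B$. Every eigenvalue of $\nabla^2q(\boldsymbol 0)=\boldsymbol A^\top\nabla^2p_K(\boldsymbol x)\boldsymbol A$ then has modulus at most $K^4(\epsilon+C2^{-K})$. Taking determinants gives
$$K^4(\epsilon+C2^{-K})\ge C^{-1}(\gamma/N)^{2L}.$$
Choose $K=\lceil C_1L\log N\rceil$, with $C_1$ so large that $CK^42^{-K}$ is at most half of the right-hand side. This proves the first claim. If $f$ is a polynomial, use its restriction in place of $p_K$, with $K=\deg f$. ∎

### 2.7 Proof of Theorem 3

*Lower bound.* Fix $0<\gamma<2$. For large $N$, Lemma 6 shows that any $g\in\mathcal F_{NN}(N,L)$ is affine on an ellipse $\boldsymbol x_0+\boldsymbol A\mathbb B\subset\mathbb B$ with $|\det\boldsymbol A|\ge(\gamma/N)^{2L}$.

Write $\boldsymbol x=\boldsymbol x_0+\boldsymbol A\boldsymbol y$. For $\boldsymbol y\in\mathbb B$, the error $x_1x_2-g$ is a quadratic in $\boldsymbol y$. Its Hessian has eigenvalues $\lambda_1>0$ and $-\lambda_2<0$, with $\lambda_1\lambda_2=(\det\boldsymbol A)^2$. Average the error over each pair of opposite unit eigenvectors. The two averages differ by $(\lambda_1+\lambda_2)/2$, so the uniform error is at least
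$$\frac{\lambda_1+\lambda_2}4\ge\frac{|\det\boldsymbol A|}2\ge\frac12\Big(\frac\gamma N\Big)^{2L}.$$
Now let $\gamma\uparrow2$.

*Upper bound.* Let $m=\lfloor(N-1)/2\rfloor$ and $\chi(s)=s(1-s)$. Let $\tilde\chi$ be the piecewise linear interpolant of $\chi$ at the multiples of $1/m$. Then $\chi=\tilde\chi+m^{-2}\chi\circ Z_m$ on $[0,1]$. Iterating gives
$$0\le\chi-\sum_{\ell=0}^{L-1}m^{-2\ell}\,\tilde\chi\circ Z_m^{\circ\ell}\le\tfrac14m^{-2L}.\tag{8}$$
The function $\tilde\chi$ is a linear combination of the same $m$ neurons that compute $Z_m$ in (2).

On the disk, the numbers $s_\pm=\frac12\big(1+(x_1\pm x_2)/\sqrt2\big)$ lie in $[0,1]$, and
$$x_1x_2=2\chi(s_-)-2\chi(s_+).$$
Replace $\chi$ by the sum in (8). The resulting network has two folding streams and one neuron for the running sum, so its width is $2m+1\le N$ and its depth is $L$. The two remainders enter with opposite signs. The error is therefore at most
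$$\tfrac12m^{-2L}=(1+o(1))\,2^{2L-1}N^{-2L}.\qquad∎$$

## 3 Conclusions

In dimension $d\le3$, a ReLU layer of width $N$ improves the uniform approximation of a nondegenerate analytic function by a factor $(1+o(1))(N/d)^2$, and no more. In the range of Theorem 1, this determines how far both bounds of [8] can be improved.

Several questions remain open.

First, for $d\ge4$ we only place the constant between $\gamma_d$ and $d$. Remark 1 shows that following one inscribed ellipsoid from layer to layer cannot close this gap.

Second, the proof of Theorem 4 uses compactness and gives no rate for the $o(1)$ term. A volume fraction $(N/r+C)^{-r}$ for $r\le3$ would be a natural quantitative form.

Third, the condition $\beta<1/3$ comes from the layers spent on digit extraction and substitution. The lower bound for the class needs no ceiling on $N$.

Finally, our lower bound exhibits only one large cell. It does not settle the constant for the $L^2$ error, which is the relevant one in nonparametric regression.
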